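# Borrowing a Convergence Rate from an Unidentifiable Model: Root-$n$ Nonparametric Regression with a Dichotomized External Outcome

Claude

*Autonomous unpublished manuscript*

**Summary.** A target study records a continuous outcome on $n$ subjects, and a larger external study records only whether the outcome falls below a cutoff. The external data do not identify the regression function, and in linear models they are known to improve only the asymptotic variance. We show that in nonparametric models they can change the rate of convergence. With independent errors of unknown distribution, an arbitrary bounded regression function, in any dimension, can be estimated uniformly at the rate $n^{-1/2}$ plus the error of the external classifier. We derive the resulting efficiency bound and attain it. For heteroscedastic errors, we find the minimax rate in both sample sizes: the target sample pays for the complexity of the error distribution in place of that of the regression function. A second cutoff permits an arbitrary variance function, and a third can yield rates faster than $n^{-1/2}$.

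**Key words:** Curse of dimensionality, data fusion, dichotomized outcome, efficiency bound, minimax rate, unidentifiable model.

## 1. Introduction

Precise outcomes are costly, so a small study is often analyzed together with a large database that holds cruder information. The theory of data fusion describes how much such a source lowers the variance of a root-$n$ estimator (Li and Luedtke, 2023; Graham et al., 2024). When the database is far larger than the study, one hopes for a faster rate as well.

Wang, Ma and Zhao (2025) examined this possibility for a dichotomized external outcome. In their example, the target study measures body mass index (BMI), while the external study records overweight status. For a linear model with unrestricted errors, they obtained a guaranteed reduction in variance. They also observed that no amount of external data improves the rate, and attributed this to the unidentifiability of the external model. Chen (2026) found a similar pattern in exponential families, where the fast rate is confined to the parameters that the auxiliary sample identifies.

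In this paper, we show that an unidentifiable source can improve the rate, all the way from nonparametric to parametric. The external data tell us which quantile of the error distribution separates each regression value from the cutoff. The target data then have only to estimate that distribution, which is a one-dimensional problem.

The closest earlier result that we know is by Xu et al. (2020). They showed that a perfect ranking of regression values permits the dimension-free rate $n^{-1/3}$, up to logarithms, and that this is optimal even with normal errors. We improve on it by using the external probabilities as well as their order. Su et al. (2026) improve nonparametric rates by calibrating external predictions, and Xiang et al. (2026) do so when two regression functions have a known link. Our link is the unknown error distribution. Root-$n$ estimation of an error distribution from residuals is due to Akritas and Van Keilegom (2001) and Müller et al. (2007). They require a smooth regression function, whereas we use the residuals to recover a function that need have no smoothness.

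Section 2 gives the model. Section 3 presents three contributions. First, we construct a root-$n$ estimator of the whole regression function and an efficient refinement. Second, we determine the minimax rate under heteroscedasticity, which shows when acceleration occurs. Finally, we quantify the value of further cutoffs. The paper is theoretical, and all proofs appear in the supplementary materials below.

## 2. Problem Set-up

### 2.1 Parameter of interest and the target data

The target data are $n$ i.i.d. copies of $(X,Y)$, where $X$ lies in a measurable space $\mathcal X$ and
$$Y=\mu(X)+\epsilon .$$
Given $X=x$, the error has distribution function $F(t,x)$, density $f(t,x)$ and median zero. The parameter of interest is the function $\mu$. When $\epsilon$ is independent of $X$, we write $F(t)$ and $f(t)$. For a known cutoff $c$ and a known bound $D$, we assume throughout that

**(C)** For all $x$: $\ |c-\mu(x)|\le D$, $\ f(t,x)\le L$ for all $t$, and $f(t,x)\ge \ell>0$ for $|t|\le 2D$.

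We write $\|\cdot\|$ for the supremum norm and $[\,\cdot\,]_D$ for truncation to $[-D,D]$. Also, $G^{-1}(u)=\inf\{t:G(t)\ge u\}$. Constants $C$, and those implied by $\asymp$, depend only on the fixed constants of the model. Put
$$\rho_n(a,k)=(\log n/n)^{a/(2a+k)}\quad(k\ge1),\qquad \rho_n(a,0)=n^{-1/2}.$$

For minimax statements we use the class $\mathcal P(s,r,d_0)$, defined by (C) and the following conditions.

- $\mathcal X=[0,1]^d$, and all covariate densities lie between $1/H$ and $H$.
- $\mu$ has Hölder norm of order $s>0$ at most $H$.
- $F(t,x)=F(t,v)$, where $v$ consists of the first $d_0\le d$ coordinates of $x$. As a function of $(t,v)$, it has Hölder norm of order $r>0$ at most $H$.

Thus $d_0=0$ means independent errors, and $d_0=d$ allows general heteroscedasticity. For lower bounds, we assume that $H$ is sufficiently large and that some centered normal law $F_0$ satisfies the density bounds in (C) strictly.

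**Lemma 1.** *With the target data alone, the minimax value of $E\|\widehat\mu-\mu\|$ over $\mathcal P(s,r,d_0)$ is of order $\rho_n(s,d)$.*

This benchmark is classical (Stone, 1982; Chaudhuri, 1991). Section S.4 recalls the argument.

### 2.2 External data with a dichotomized outcome

The external data are $m$ i.i.d. copies of $(X,Z)$ with $Z=1(Y\le c)$, independent of the target data. The two populations share the law of $Y$ given $X$, but their covariate distributions may differ. Put $N=n+m$ and
$$p(x)=\mathrm{pr}(Z=1\mid X=x)=F\{c-\mu(x),x\}.$$
Let $\widehat p:\mathcal X\to[0,1]$ be any estimate of $p$ that is independent of the target data, such as a published risk calculator. Finite-sample bounds involving $\widehat p$ are conditional on it.

**Remark 1.** The external data do not identify $\mu$. Even with independent errors, $c-\mu$ is determined only up to an increasing transformation that fixes zero; see Section S.1.

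### 2.3 Research goal of this paper

The external data alone give no consistent estimator, and the target data alone give the slow rate of Lemma 1. We ask when their combination converges faster, how fast it can converge, and what the smallest variance is when the rate becomes parametric.

## 3. Proposed Estimators

### 3.1 Motivation for estimating $\mu$ with the integrated data

With independent errors,
$$\mu(x)=c-F^{-1}\{p(x)\},\qquad F(t)=\mathrm{pr}\{Y-\mu(X)\le t\}.$$
Given $p$, each of $\mu$ and $F$ determines the other, so we alternate between them. An error in $\mu$ displaces each residual quantile by a weighted average of that error. Under (C) the weights are bounded below, and so the oscillation of the error shrinks by a fixed factor. This is the mechanism of Doeblin's contraction for Markov chains. It requires neither smoothness nor a good starting value.

### 3.2 Proposed estimator with the root-$n$ rate

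Let $J=\lfloor (n/2)^{1/2}\rfloor$, and form disjoint target batches of sizes $n_j=\lfloor n/(2j^2)\rfloor$, $1\le j\le J$. Start from $\widehat\mu_{J+1}\equiv c$. For $j=J,\dots,1$, let $G_j$ be the empirical distribution function of $Y_i-\widehat\mu_{j+1}(X_i)$ in batch $j$, and set
$$\widehat\mu_j(x)=c-\big[G_j^{-1}\{\widehat p(x)\}-G_j^{-1}(1/2)\big]_D. \tag{1}$$
The estimator is $\widehat\mu=\widehat\mu_1$. Measure heteroscedasticity by $\eta=\sup_{t,x,x'}|F(t,x)-F(t,x')|$.

**Theorem 1.** *Assume (C). There is a constant $C=C(D,\ell,L)$ such that, for every $n\ge2$ and $z\ge1$, with probability at least $1-e^{-z}$,*
$$|\widehat\mu(x)-\mu(x)|\le C\Big\{\sqrt{z/n}+|\widehat p(x)-p(x)|+E|\widehat p(X)-p(X)|+\eta\Big\}\quad\text{for all }x\in\mathcal X .$$
*The expectation refers to the target covariate distribution.*

For independent errors, it follows that $E\|\widehat\mu-\mu\|\le C(n^{-1/2}+\|\widehat p-p\|)$. The bound does not involve the dimension, and neither $\mu$ nor $f$ need be continuous. It also holds outside the support of the target covariates. The curse of dimensionality falls entirely on the external sample.

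**Remark 2 (Discussion on the conditional mean).** With independent errors of finite variance, $E(Y\mid X=x)=\mu(x)+E\epsilon$. Adding the average residual to $\widehat\mu$ estimates this function at the same rate.

### 3.3 Proposed estimator that attains the efficiency bound

Suppose that the errors are independent of $X$ and that $f$ is Lipschitz. Let $\psi=-f'/f$, and assume $\mathcal I=E\psi(\epsilon)^2<\infty$. Fix $x$, and write $w=c-\mu(x)$ and $W=c-\mu(X)$. With $P_W$ the target law of $W$, define
$$\gamma_t(\epsilon)=\frac{1(\epsilon\le t)-F(t)}{f(t)},\qquad \Gamma g(\epsilon)=\int g(t)\gamma_t(\epsilon)\,dP_W(t),$$
$$\Sigma(g,\chi)=E(\gamma_w-\gamma_0-\Gamma g)^2+\mathrm{var}\{g(W)\}\,\frac{\mathrm{var}\{\chi(\epsilon)\}}{\{E(\chi\psi)\}^2}.$$
Here $\chi$ is a working version of $\psi$, which may be misspecified.

Reserve $\lceil n^{2/3}\rceil$ target observations. Use half of them to compute the estimator of Theorem 1, now denoted $\widetilde\mu$. Choose functions $\widehat g(X)$ and $\widehat\chi(\epsilon)$ from the reserved observations, with $\widehat g,\widehat\chi,\widehat\chi',\widehat\chi''$ bounded by $\log n$.

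On the remaining observations, let $\mathbb P_n$ denote the average and $G$ the empirical distribution function of $e=Y-\widetilde\mu(X)$. Put $\check\mu=c-G^{-1}(\widehat p)$ and
$$\widehat\mu^*(x)=\check\mu(x)+G^{-1}(1/2)-\mathbb P_n\{\widehat g\,(\check\mu-\widetilde\mu)\}+\frac{\mathbb P_n\{(\widehat g-\mathbb P_n\widehat g)\,\widehat\chi(e)\}}{\mathbb P_n\widehat\chi'(e)}. \tag{2}$$

**Theorem 2.** *Assume also that $\|\widehat p-p\|=o_p(n^{-1/2})$.*

*(a) If $\widehat g(X)\to g(W)$ and $\widehat\chi\to\chi$ in $L_2$, in probability, with $E(\chi\psi)\ne0$, then*
$$n^{1/2}\{\widehat\mu^*(x)-\mu(x)\}\to N\{0,\Sigma(g,\chi)\}.$$

*(b) The semiparametric efficiency bound for $\mu(x)$ is*
$$\Sigma_{\rm eff}=\min_{g\in L_2(P_W)}\Big[E(\gamma_w-\gamma_0-\Gamma g)^2+\mathcal I^{-1}\mathrm{var}\{g(W)\}\Big].$$
*No regular estimator has a smaller asymptotic variance, even if $p$ is known. The choices of $\widehat g$ and $\widehat\chi$ in Section S.3 attain the bound without knowledge of $f$.*

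With $\widehat g=0$, the influence function is $\gamma_w-\gamma_0$, as if the true errors had been observed and their quantiles used. This expansion is uniform in $x$.

### 3.4 Proposed estimator under heteroscedasticity

When the error law depends on $v$, we apply (1) locally in $v$, using local polynomial weights if $r>1$. Section S.4 gives the construction.

**Theorem 3.** *(a) Assume the conditions of $\mathcal P(s,r,d_0)$ other than the smoothness of $\mu$. There is an estimator with*
$$E\|\widehat\mu-\mu\|\le C\{\|\widehat p-p\|+\rho_n(r,d_0)\}.$$

*(b) Suppose that $r\ge s$ or $d_0=d$. For all $n\ge2$ and $m\ge0$,*
$$\inf_{\widehat\mu}\ \sup_{\mathcal P(s,r,d_0)}E\|\widehat\mu-\mu\|\ \asymp\ \rho_N(s,d)+\rho_n\{\max(r,s),d_0\},$$
*where the infimum is over all estimators based on both samples.*

**Remark 3 (Discussion when $N\gg n$).** In the setting of (b), let $m/n\to\infty$. The external data improve the rate of Lemma 1 if and only if $r>s$ or $d_0<d$. Acceleration therefore occurs exactly when the error law depends on $x$ in a simpler way than $\mu$ does. The model of Wang et al. (2025), with linear $\mu$ and unrestricted errors, lies at the opposite extreme.

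For $d_0=0$, only $n\asymp(N/\log N)^{2s/(2s+d)}$ exact outcomes are needed to match the rate of $N$ exact outcomes. When $r<s$ and $d_0<d$, part (a) still applies, but we do not determine the minimax rate.

### 3.5 Proposed estimators with several cutoffs

External studies often report several categories; for BMI, the usual cutoffs are 18.5, 25 and 30. Let $c_1<\dots<c_K$ and $p_j(x)=\mathrm{pr}(Y\le c_j\mid X=x)$. Suppose that we are given functions $\widehat p_j$ and a number $\zeta\in(0,1]$ with $\max_j\|\widehat p_j-p_j\|\le\zeta$. Constants may now depend on $K$ and $c_K-c_1$.

The lower bound in Theorem 3 shows that one cutoff cannot absorb an unrestricted variance function. Two cutoffs can.

**Theorem 4.** *Let $K=2$ and $Y=\mu(X)+\sigma(X)\epsilon$, with $\epsilon$ independent of $X$. Suppose that $f$ is $L$-Lipschitz, has median zero and satisfies the density bounds in (C). Let $\mu$ and $\sigma$ be arbitrary measurable functions with $1/H\le\sigma\le H$ and $|c_j-\mu|\le D\sigma$. Then there is an estimator with $E\|\widehat\mu-\mu\|\le C(\zeta+n^{-1/2})$.*

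Return now to independent errors with constant scale. Put $\alpha_j=(c_j-c_1)/(c_K-c_1)$ and $\theta_q=\max_j\mathrm{dist}(q\alpha_j,\mathbb Z)$ for integers $q\ge1$.

**Theorem 5.** *Let $K\ge2$, $\mathcal X=[0,1]^d$ and $D\ge2(c_K-c_1)$. Consider all models with independent errors in which (C) holds for every cutoff and the range of $\mu$ is an interval containing $[c_1,c_K]$. For estimators based on the target data and the $\widehat p_j$,*
$$\inf_{\widehat\mu}\ \sup\ E\|\widehat\mu-\mu\|\ \asymp\ \zeta+\max_{q\ge1}\frac1{q\sqrt n+\theta_q/\zeta}. \tag{3}$$
*The supremum is over these models and all $\widehat p_j$ of accuracy $\zeta$. The constants do not depend on the positions of the interior cutoffs.*

**Remark 4 (Discussion on rates beyond root-$n$).** Suppose that the $\alpha_j$ are rational with least common denominator $q$. The external model is still unidentifiable, yet the risk is of order $1/(q\sqrt n)$ once $\zeta\le1/(q^2\sqrt n)$. The BMI cutoffs have $q=23$.

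If some $\alpha_j$ is irrational and $\zeta=o(n^{-1/2})$, the risk is $o(n^{-1/2})$. Three cutoffs whose gaps are in the golden ratio give $\zeta^{1/2}n^{-1/4}$. Rational approximation plays a comparable role in boxcar deconvolution (Johnstone and Raimondo, 2004). The estimator for Theorem 5 searches a large finite set and is not proposed for computation.

## Supplementary Materials

Estimators are always truncated to the known range of $\mu$. An upper bound is therefore trivial whenever its right side is bounded away from zero, and we ignore such cases.

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: an empirical distribution function from $k$ observations has uniform error above $t$ with probability at most $2e^{-2kt^2}$ (Massart, 1990).

### S.1 Verification of nonidentifiability in Remark 1

Let $T$ be an increasing bi-Lipschitz map with $T(0)=0$. Replace $\mu$ by $c-T(c-\mu)$ and $\epsilon$ by $T(\epsilon)$. Independence and the zero median are preserved, as is (C) with adjusted constants. The event $\{\epsilon\le c-\mu(X)\}$ is unchanged, and hence so is the law of $(X,Z)$.

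### S.2 Proof of Theorem 1

Fix $x_0$, and put $F=F(\cdot,x_0)$ and $Q=[F^{-1}]_D$. The function $Q$ is $1/\ell$-Lipschitz on $[0,1]$. Let
$$b_j(u)=[G_j^{-1}(u)-G_j^{-1}(1/2)]_D-Q(u),\qquad b_{J+1}=-Q,$$
and let $\omega_j=\sup b_j-\inf b_j$. We have $b_j(1/2)=0$, so $\|b_j\|\le\omega_j$. The two terms of $b_j$ have the same sign, so $\omega_j\le2D$.

Outside $\mathcal U=[F(-D),F(D)]$, monotonicity places $b_j$ between zero and its value at the nearer endpoint. Thus $\omega_j$ is also the oscillation over $\mathcal U$. Since $c-\mu=Q\{F(c-\mu)\}$,
$$\mu(x)-\widehat\mu_j(x)=b_j\{\widehat p(x)\}+R(x),\qquad |R(x)|\le\{|\widehat p(x)-p(x)|+\eta\}/\ell. \tag{S1}$$

Condition on the batches used before batch $j$. Put $B=b_{j+1}\{\widehat p(X)\}$, $B_+=\sup b_{j+1}$, $B_-=\inf b_{j+1}$ and $\overline G(t)=EF(t-B)$. The residual equals $\epsilon+B+R(X)$. Hence
$$\|G_j-\overline G\|\le\tau_j:=\Delta_j+\eta+LE|R(X)|,$$
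where $\Delta_j$ is the uniform distance from $G_j$ to its conditional expectation.

Let $\kappa=\ell/(3L)$, $|w|\le D$ and $u=F(w)$. For $0\le a\le3D$, condition (C) gives $F(w+a)\ge u+\ell a/3$ and $F(w-a)\le u-\ell a/3$. For $0\le y\le D$, it follows that
$$\overline G\{w+B_+-\kappa(B_+-EB)+y\}\ge u+\frac\ell3(B_+-EB+y)-L\kappa(B_+-EB)=u+\frac{\ell y}3 .$$
In the same way,
$$\overline G\{w+B_-+\kappa(EB-B_-)-y\}\le u-\ell y/3 .$$

If $3\tau_j/\ell<D$, let $y$ decrease to $3\tau_j/\ell$. All the values $G_j^{-1}(u)-Q(u)$, $u\in\mathcal U$, then lie in one interval of length $(1-\kappa)\omega_{j+1}+6\tau_j/\ell$. Subtracting the value at $u=1/2$ gives an interval containing zero, and truncation moves each error toward zero. Therefore
$$\omega_j\le(1-\kappa)\omega_{j+1}+6\tau_j/\ell .$$
This also holds when $3\tau_j/\ell\ge D$, because $\omega_j\le2D$.

We have $n_j\ge n/(4j^2)$. By DKW and a union bound, $\Delta_j\le2j\{(z+j)/n\}^{1/2}$ for all $j$, with probability at least $1-e^{-z}$. On that event,
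$$\omega_1\le2D(1-\kappa)^J+\frac6\ell\sum_{j=1}^J(1-\kappa)^{j-1}\tau_j\le C\big(\sqrt{z/n}+\eta+E|\widehat p-p|\big).$$
Substitution in (S1) completes the proof. ∎

### S.3 Proof of Theorem 2

*Expansion.* Expectations below are conditional on the reserved and external data. Put $\delta=\widetilde\mu-\mu$. Theorem 1 gives $\|\delta\|=O_p(n^{-1/3})$.

The functions $1\{\epsilon-\delta(X)\le t\}-1(\epsilon\le t)$ have second moments at most $L\|\delta\|$. As differences of two nested families of indicators, they have polynomial bracketing numbers. Their empirical process is thus uniformly $o_p(1)$, by the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34). Also, $EF\{t+\delta(X)\}=F(t+E\delta)+O(\|\delta\|^2)$. Uniformly in $t$,
$$G(t)=F(t+E\delta)+\mathbb P_n\{1(\epsilon\le t)-F(t)\}+o_p(n^{-1/2}).$$
Invert this relation, using $f\ge\ell$ and asymptotic equicontinuity of the empirical process. Uniformly in $x$,
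$$\check\mu(x)-\mu(x)=E\delta+\mathbb P_n\gamma_{c-\mu(x)}+o_p(n^{-1/2}),\qquad G^{-1}(1/2)=-E\delta-\mathbb P_n\gamma_0+o_p(n^{-1/2}).$$

The covariates are independent of the errors. Conditioning on the errors and applying Chebyshev's inequality gives
$$\mathbb P_n\{\widehat g(\check\mu-\widetilde\mu)\}=\mathbb P_n\Gamma g-\mathrm{cov}(\widehat g,\delta)+o_p(n^{-1/2}).$$
A Taylor expansion of $\widehat\chi$, with remainder $O_p(n^{-2/3}\log^2n)$, gives
$$\mathbb P_n\{(\widehat g-\mathbb P_n\widehat g)\widehat\chi(e)\}=\mathbb P_n\{(g-Eg)(\chi-E\chi)\}-E\widehat\chi'(\epsilon)\,\mathrm{cov}(\widehat g,\delta)+o_p(n^{-1/2}).$$
The denominator in (2) is $E\widehat\chi'(\epsilon)+O_p(n^{-1/3}\log n)$, and $E\widehat\chi'(\epsilon)=E(\widehat\chi\psi)\to E(\chi\psi)$. The two covariance terms therefore cancel in (2). The estimator is asymptotically linear with influence function
$$\phi=\gamma_w-\gamma_0-\Gamma g+\frac{\{g(W)-Eg\}\{\chi(\epsilon)-E\chi\}}{E(\chi\psi)} .$$
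The last term is uncorrelated with every function of $\epsilon$. This proves (a).

*Efficiency.* Take a bounded smooth $k$ with bounded derivative and $Ek(\epsilon)=0$, and put $f_\tau=f(1+\tau k)$. Consider the conditional densities
$$f_\tau[y-c+F_\tau^{-1}\{p(x)\}].$$
They leave $p$, and hence the external law, unchanged. Since $\mathcal I<\infty$, this submodel is differentiable in quadratic mean, with score
$$S_k=k(\epsilon)+\psi(\epsilon)\,\Gamma^*k(W),\qquad \Gamma^*k(t)=E(k\gamma_t).$$
Its conditional median is $c-F_\tau^{-1}\{p(x)\}+F_\tau^{-1}(1/2)$, with derivative $E\{k(\gamma_w-\gamma_0)\}$. Both expressions extend continuously to all centered $k\in L_2(F)$. Using $E(\gamma_t\psi)=-1$, we find $E(\phi S_k)=E\{k(\gamma_w-\gamma_0)\}$, so $\phi$ is a gradient.

The quadratic $\Sigma(g,\psi)$ is strongly convex on $L_2(P_W)$, because it controls $\mathrm{var}(g)$ and $\Gamma1\ne0$. Let $g^*$ be its minimizer, and put $k^*=\gamma_w-\gamma_0-\Gamma g^*$. The first-order condition is $\Gamma^*k^*=(g^*-Eg^*)/\mathcal I$. For $(g,\chi)=(g^*,\psi)$, this says that $\phi=S_{k^*}$. A gradient in the closed tangent space is the efficient influence function, and the convolution theorem gives the lower bound (van der Vaart, 1998, Theorem 25.20).

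*Choice of $\widehat\chi$ and $\widehat g$.* Enumerate a uniformly dense countable subset of $C_c^\infty(\mathbb R)$. Enumerate also the polynomials on $[-D,D]$ with rational coefficients. From each list, retain the members whose index and $C^2$ norm are at most $\log n$. Use the second half of the reserved data.

Following Cox (1985), choose $\widehat\chi$ from the first list to minimize the average of $\chi(e)^2-2\chi'(e)$. Uniformly over the retained members, this average equals $E(\chi-\psi)^2-\mathcal I+o_p(1)$. Thus $\widehat\chi\to\psi$ in $L_2$, and the negative of the minimum is a consistent estimate $\widehat{\mathcal I}$.

The first term of $\Sigma(g,\psi)$ depends only on $P_W$ and the Lipschitz kernel $\{F(t\wedge t')-F(t)F(t')\}/\{f(t)f(t')\}$. Substitute the empirical law of $c-\widetilde\mu(X)$, the residual distribution function, a kernel density estimate and $\widehat{\mathcal I}$. The first three substitutions have polynomially small errors. The result is therefore $\{1+o_p(1)\}\Sigma(g,\psi)+o_p(1)$, uniformly over the retained polynomials. By strong convexity, its minimizer converges to $g^*$ in $L_2$. Evaluating that polynomial at $c-\widetilde\mu(X)$ gives $\widehat g$. ∎

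### S.4 Proof of Lemma 1 and Theorem 3

We use a standard consequence of Bernstein's inequality. Suppose that $n$ points in $[0,1]^k$ have a density between $1/H$ and $H$, and let $h\asymp(\log n/n)^{1/(2a+k)}$. Fix polynomially many subcubes of side $h$. With probability $1-C/n$, each contains a number of points of order $nh^k$, and its rescaled Gram matrix for polynomials of degree less than $a$ has eigenvalues bounded below.

On this event, the least squares weights at any point of such a cube reproduce those polynomials and satisfy
$$\sum_i|w_i|\le C,\qquad \sum_iw_i^2\le C/(nh^k). \tag{S2}$$
Events of probability $O(1/n)$ are negligible below.

*Part (a), first stage.* For $d_0=0$, use Theorem 1. Otherwise put $r_1=\min(r,1)$, and partition the range of $v$ into cubes of side $h\asymp(\log n/n)^{1/(2r_1+d_0)}$. Within each cube, $\eta\le Ch^{r_1}$. Apply Theorem 1 separately in each, with $z=C\log n$. Writing $\zeta=\|\widehat p-p\|$, the uniform error is at most $C\{\zeta+\rho_n(r_1,d_0)\}$. This settles $r\le1$.

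*Part (a), refinement for $r>1$.* Let $\nu=\min(r-1,1)$, $h=(\log n/n)^{1/(2r+d_0)}$ and $\rho=h^r$. Suppose that $\|\widetilde\mu-\mu\|\le a$. Take a fresh batch of size proportional to $n$. At each point $v_0$ of a grid of mesh $1/n$, use the weights (S2) of degree less than $r$ to form
$$G_{v_0}(t)=\sum_iw_i1\{Y_i-\widetilde\mu(X_i)\le t\}.$$

Put $\delta_i=(\widetilde\mu-\mu)(X_i)$ and $\bar\delta=\sum_iw_i\delta_i$. Apply Hoeffding's inequality and monotone bracketing separately to the positive and negative weights. Uniformly in $t$ and $v_0$, this places $G_{v_0}(t)$ within $C\rho$ of $\sum_iw_iF(t+\delta_i,V_i)$. Moreover,
$$F(t+\delta_i,V_i)=F(t+\bar\delta,V_i)+f(t+\bar\delta,v_0)(\delta_i-\bar\delta)+O(h^\nu a+a^{1+\nu}).$$
The middle term has weighted sum zero. Polynomial reproduction therefore gives
$$\sup_t|G_{v_0}(t)-F(t+\bar\delta,v_0)|\le C(\rho+h^\nu a+a^{1+\nu}).$$

Update the estimator by (1), using $G_{v_0}$ at the grid point nearest to $v$. The last display controls its generalized inverse whether or not it is monotone. The shift $\bar\delta$ cancels in (1), so the new error is at most
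$$C(\zeta+\rho+h^\nu a+a^{1+\nu}).$$
If $a\le C(\zeta+\rho+n^{-b})$, this is at most $C\{\zeta+\rho+n^{-b}(h^\nu+n^{-b\nu})\}$. The first stage supplies some $b>0$. A fixed number of refinements then gives the error $C(\zeta+\rho)$, proving (a).

*Upper bound in (b) when $r\ge s$.* The function $p$ has bounded Hölder norm of order $s$. Take the larger of the external sample and one dichotomized half of the target sample; its size is proportional to $N$. By (S2) and Hoeffding's inequality, piecewise polynomial least squares gives $\|\widehat p-p\|\le C\rho_N(s,d)$ with probability $1-C/N$. Apply (a) to the other half of the target sample.

*Upper bound in Lemma 1, and in (b) when $r<s$ and $d_0=d$.* Fit polynomials of degree less than $s$ by least absolute deviations, on cubes of side $h\asymp(\log n/n)^{1/(2s+d)}$. Let $P_0$ be the Taylor polynomial of $\mu$ on a cube, and let $P$ be a polynomial of supremum norm one there.

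For $0<a\le D$, the derivative in $a$ of the average loss at $P_0+aP$ has conditional mean at least $a/C-Ch^s$. By the Vapnik–Chervonenkis inequality, its deviation is at most $C\{\log n/(nh^d)\}^{1/2}\le Ch^s$, uniformly in $P$ and the cube. The derivative is thus positive in every direction when $a$ is a large multiple of $h^s$. Convexity bounds the estimation error by $C\rho_n(s,d)$.

*Lower bounds.* Take independent errors with law $F_0$ and uniform covariates, and reveal all $N$ continuous outcomes. The minimax supremum-norm risk for normal regression over a Hölder ball is of order $\rho_N(s,d)$ (Stone, 1982). This gives the first term in (b), and the lower bound in Lemma 1.

For the second term, let $\epsilon_0\sim F_0$ and
$$Y=c+\sigma(V)(\epsilon_0-D/2).$$
Then $\mu=c-\sigma D/2$ and $F(t,v)=F_0\{t/\sigma(v)\}$. Since $p\equiv F_0(D/2)$, the external law does not depend on $\sigma$. For $\sigma$ near one, the Kullback–Leibler divergence of the target sample from the case $\sigma\equiv1$ is at most $Cn\int(\sigma-1)^2$.

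If $d_0=0$, compare $\sigma=1$ with $\sigma=1+\kappa n^{-1/2}$ for a small constant $\kappa$. Otherwise put $a=\max(r,s)$ and $h=(\log n/n)^{1/(2a+d_0)}$. Let $\sigma-1$ range over order $h^{-d_0}$ disjoint smooth bumps of width $h$ and height $\kappa h^a$. These models belong to $\mathcal P(s,r,d_0)$ and have divergences at most $C\kappa^2\log n$. Their regression functions are separated by $\kappa Dh^a/2$. Fano's inequality gives the lower bound $\rho_n(a,d_0)/C$. ∎

### S.5 Proof of Theorem 4

Fix $x_0$. For a distribution function $G$, put $T_j(x)=G^{-1}\{\widehat p_j(x)\}$ and
$$\mu_G(x)=c_1+(c_2-c_1)\frac{G^{-1}(1/2)-T_1(x)}{T_2(x)-T_1(x)},\qquad \sigma_G(x)=\frac{T_2(x_0)-T_1(x_0)}{T_2(x)-T_1(x)} .$$
Truncate these to the known ranges of $\mu$ and $\sigma/\sigma(x_0)$. An undefined ratio may be given any value in that range.

Both expressions are invariant under increasing affine changes of $G^{-1}$. They equal $\mu$ and $\sigma/\sigma(x_0)$ when $G=F$ and $\widehat p_j=p_j$, in which case $T_2-T_1\ge(c_2-c_1)/H$. Suppose that
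$$\sup_{|t|\le2D}|G(a+bt)-F(t)|\le\tau\quad\text{for some }a\text{ and }b>0. \tag{S3}$$
Since $f\ge\ell$ on $[-2D,2D]$, it follows that $\|\mu_G-\mu\|+\|\sigma_G-\sigma/\sigma(x_0)\|\le C(\tau+\zeta)$.

Partition $[0,1]^2$ into squares of side of order $n^{-1/4}$. Classify the first half of the target sample by $(\widehat p_1(X_i),\widehat p_2(X_i))$. The fullest square contains at least $n^{1/2}/C$ observations. Within it, $(c_j-\mu)/\sigma=F^{-1}(p_j)$ varies by at most $C(n^{-1/4}+\zeta)$, and hence so do $\mu$ and $\sigma$.

Let $G_1$ be the empirical distribution function of the outcomes in that square. The selection depends only on covariates, so DKW applies to their errors. Thus $G_1$ satisfies (S3) with a value $\tau_1$ for which $E\tau_1^2\le C(n^{-1/2}+\zeta^2)$.

On the second half, let $G_2$ be the empirical distribution function of $\{Y-\mu_{G_1}(X)\}/\sigma_{G_1}(X)$. Its conditional expectation at $\sigma(x_0)t$ is $EF\{A(X)+B(X)t\}$, where
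$$A=(\mu_{G_1}-\mu)/\sigma,\qquad B=\sigma(x_0)\sigma_{G_1}/\sigma .$$
Here $\|A\|+\|B-1\|\le C(\tau_1+\zeta)$, and $A$, $B$ and $1/B$ are bounded. Since $f$ is Lipschitz, for bounded $t$,
$$EF(A+Bt)=F(EA+tEB)+O\{(\tau_1+\zeta)^2\}.$$
By DKW, $G_2$ satisfies (S3) with $E\tau\le C(n^{-1/2}+\zeta^2)$. Take $\widehat\mu=\mu_{G_2}$. ∎

### S.6 Proof of Theorem 5

Rescale so that $c_1=0$ and $c_K=1$; then $c_j=\alpha_j$. Let $R$ denote the right side of (3).

*Step 1: a dense set of shifts.* Consider the lattice in $\mathbb R^{K-1}$ with elements
$$\Big(n^{-1/2}\sum_{j=2}^Kk_j\alpha_j,\ \zeta k_2,\dots,\zeta k_{K-1}\Big),\qquad k_j\in\mathbb Z .$$
Its dual consists of the vectors $\big(q\sqrt n,(l_2-q\alpha_2)/\zeta,\dots,(l_{K-1}-q\alpha_{K-1})/\zeta\big)$ with integer $q,l_j$. Every nonzero dual vector has $\ell_1$ norm at least $1/R$.

The covering radius of a lattice, multiplied by the length of its shortest nonzero dual vector, is bounded in terms of the dimension alone (Banaszczyk, 1993). Hence, with $\rho=CR\ge\zeta$ and $h=\rho\sqrt n$, every real number lies within $h$ of
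$$\mathcal G=\mathbb Z+\Big\{\sum_{1<j<K}k_j\alpha_j:\ \zeta\sum_j|k_j|\le\rho\Big\}.$$
If $h$ exceeds a small constant, Theorem 1 already gives risk $C\rho$. Assume henceforth that $h$ is small.

*Step 2: comparison of two models.* Call a pair $(\mu,F)$ feasible if it satisfies the assumptions for the given $\widehat p_j$. For feasible pairs $(\mu,F)$ and $(\widetilde\mu,\widetilde F)$, put $\delta=\widetilde\mu-\mu$. Let $I=-\widetilde\mu(\mathcal X)$ and $\mathcal J=I\cup(I+1)$. These are intervals, with $[-1,0]\subset I$ and $\mathcal J\subset[-D,D]$.

On $\mathcal J$, define $b(t)=F^{-1}\{\widetilde F(t)\}-t$. The probabilities of the two pairs differ by at most $2\zeta$. Thus $F^{-1}\circ\widetilde F$ maps $\mathcal J$ into $[-2D,2D]$, the function $b$ is $L/\ell$-Lipschitz with $b(0)=0$, and
$$|b\{\alpha_j-\widetilde\mu(x)\}-\delta(x)|\le2\zeta/\ell . \tag{S4}$$

In particular, $|b(t+\alpha_j)-b(t)|\le4\zeta/\ell$ for $t\in I$. At most $D+1$ unit steps of this kind connect any point of $\mathcal J$ to $[-1,0)$. Within that interval, addition or subtraction of $\alpha_j$ modulo one takes at most two steps. Consequently,
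$$|b(t+y)-b(t)|\le C\rho\qquad(y\in\mathcal G;\ \ t,t+y\in\mathcal J). \tag{S5}$$
By Step 1, every value of $\delta$ lies within $C\rho$ of a value of $b$ on $[-h,h]$. Therefore
$$\|\delta\|\le\ell^{-1}\sup_{|t|\le h}|F(t)-\widetilde F(t)|+C\rho\le Ch. \tag{S6}$$

*Step 3: the estimator.* The $L$-Lipschitz functions on $[-h,h]$ with value $1/2$ at zero have uniform $\rho$-entropy at most $Ch/\rho=C\sqrt n$. By (S6), there is a set $\mathcal N$ of feasible pairs, with $\log|\mathcal N|\le C\sqrt n$, that approximates every feasible $\mu$ within $C\rho$.

For each integer $i$ with $|4hi|\le1/2$, choose $y_i\in\mathcal G$ within $h$ of $4hi$. The number of these points is of order $1/h$. Let $\mathcal T$ be a grid in $[-h,h]$ containing zero, with mesh at most $\rho$ and at most $C\sqrt n$ points. For $t\in\mathcal T$, put
$$A_t=\bigcup_i(y_i-h,\ y_i+t].$$
These intervals are disjoint and lie in $[-1,1]$. Choose the pair in $\mathcal N$ that minimizes
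$$\widehat\Lambda(\widetilde\mu,\widetilde F)=h\max_{t\in\mathcal T}\Big|\frac1n\sum_{k=1}^n1\{Y_k-\widetilde\mu(X_k)\in A_t\}-\int_{A_t}d\widetilde F\Big| .$$

*Step 4: the population criterion.* Let $(\mu,F)$ be the truth. Define $\Lambda$ by replacing the sample average with its expectation. We claim that
$$\|\delta\|/C-C\rho\le\Lambda\le C(\|\delta\|+\rho). \tag{S7}$$
The residual distribution function minus $\widetilde F$ equals
$$\Phi(y)=E\big[F\{y+\delta(X)\}-F\{y+b(y)\}\big].$$
By (S4), $|\Phi|\le C(\|\delta\|+\rho)$ on $\mathcal J$. Summing over the intervals gives the upper bound in (S7).

Let $b_+$ and $b_-$ be the maximum and minimum of $b$ on $\mathcal T$, attained at $t_+$ and $t_-$. Then $b_-\le0\le b_+$ and $b_--C\rho\le\delta\le b_++C\rho$. Using (S5) and the density bounds, for every $i$,
$$\Phi(y_i+t_+)\le-\ell(b_+-E\delta)+C\rho,\qquad \Phi(y_i+t_-)\ge\ell(E\delta-b_-)-C\rho .$$
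Subtraction and summation give
$$2\Lambda\ge h\sum_i\{\Phi(y_i+t_-)-\Phi(y_i+t_+)\}\ge(b_+-b_-)/C-C\rho .$$
Since $\|\delta\|\le b_+-b_-+C\rho$, this proves (S7).

*Step 5: sampling error.* The variable $1\{\epsilon-\delta(X)\in A_t\}-1(\epsilon\in A_t)$ vanishes unless $\epsilon$ is within $\|\delta\|$ of an endpoint of $A_t$. Its second moment is therefore at most $C\|\delta\|/h$.

Apply Bernstein's inequality with exponent $Cz\sqrt n$, where $z\ge1$, and take a union bound over $\mathcal N\times\mathcal T$. The sets $A_t$ are nested, so DKW controls the remaining term $1(\epsilon\in A_t)$. With probability at least $1-Ce^{-z}$, every pair in $\mathcal N$ satisfies
$$|\widehat\Lambda-\Lambda|\le Ch\Big\{\Big(\frac{z\|\delta\|}{h\sqrt n}\Big)^{1/2}+\frac z{\sqrt n}\Big\}=C\{(z\rho\|\delta\|)^{1/2}+z\rho\}.$$

Some member of $\mathcal N$ has $\|\delta\|\le C\rho$, and hence $\widehat\Lambda\le Cz\rho$. By (S7), the minimizer satisfies $\|\delta\|\le C\{(z\rho\|\delta\|)^{1/2}+z\rho\}$. Thus $\|\delta\|\le Cz\rho$, and integration over $z$ proves the upper bound.

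*Step 6: lower bound.* Take uniform covariates and $\widetilde\mu(x)=2x_1-1/2$. For $q\ge1$ and a small constant $\kappa$, put
$$A=\frac{\kappa}{q\sqrt n+\theta_q/\zeta},\qquad a(t)=A\sin(2\pi qt).$$
Compare $(\widetilde\mu,\widetilde F)$, where $\widetilde F(t)=F_0\{t+a(t)\}$, with $(\mu,F_0)$, where $\mu=\widetilde\mu-a(-\widetilde\mu)$. Both satisfy the model assumptions, and $\|\widetilde\mu-\mu\|=A$.

Their probabilities at cutoff $j$ differ by at most $L\|a(\cdot+\alpha_j)-a\|\le CA\theta_q\le\zeta$. The same $\widehat p_j$ is therefore valid for both. When $\theta_q=0$, their external laws coincide.

At $t=y-\widetilde\mu(x)$, their conditional densities are $f_0\{t+a(t)\}\{1+a'(t)\}$ and $f_0[t+a\{-\widetilde\mu(x)\}]$. Since $f_0$ is normal, the squared Hellinger distance is at most $C(\|a\|^2+\|a'\|^2)\le C\kappa^2/n$. Le Cam's two-point bound gives risk at least $A/C$.

Finally, keep the error law $F_0$, and add to $\widetilde\mu$ a continuous bump of height $\kappa\zeta$ on a set of probability $1/(2n)$. The same $\widehat p_j$ is again valid for both models. The two target samples have total variation distance at most $1/2$. This gives risk at least $\zeta/C$ and completes the proof. ∎

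## References

Akritas, M. G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. *Scandinavian Journal of Statistics* **28**, 549–567.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* **296**, 625–635.

Chaudhuri, P. (1991). Global nonparametric estimation of conditional quantile functions and their derivatives. *Journal of Multivariate Analysis* **39**, 246–269.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* **37**, 271–288.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

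Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics* **32**, 1781–1804.

Li, S. and Luedtke, A. (2023). Efficient estimation under data fusion. *Biometrika* **110**, 1041–1054.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**, 1269–1283.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2007). Estimating the error distribution function in semiparametric regression. *Statistics & Decisions* **25**, 1–18.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, 1040–1053.

Su, J., Zhou, Y. and Huang, J. (2026). Prediction-powered regression via calibration: Beyond the supervised minimax benchmark. arXiv:2611.30976.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

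Wang, L., Ma, Y. and Zhao, J. (2025). Borrowing information from an unidentifiable model: Guaranteed efficiency gain with a dichotomized outcome in the external data. arXiv:2501.06360.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: A minimax understanding. arXiv:2610.15576.

Xu, Y., Balakrishnan, S., Singh, A. and Dubrawski, A. (2020). Regression with comparisons: Escaping the curse of dimensionality with ordinal information. *Journal of Machine Learning Research* **21**. arXiv:1806.03286.
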